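# When Is a Covariance Graph Generated by a Dag? A Short Proof of the Pearl–Wermuth Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Pearl and Wermuth stated three equivalent conditions on a finite covariance graph: a directed acyclic graph on the same nodes implies exactly its pairwise marginal independencies; a sink completion implies all its edges; every edge lies in an exterior clique. We prove the equivalence by one cycle of three short implications, starting from the probabilistic definition of an implied independence. The central step is that, in any sink completion, a source lying above an extremal node is a parent of every other node in that node's clique. The proof needs no d-separation, no Markov equivalence and no comparison of one directed graph with another. The two companion theorems of Pearl and Wermuth on covariance graphs follow as corollaries.

## 1 Introduction

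The zeros in the covariance matrix of variables $Y_1,\dots,Y_p$ may be recorded in a **covariance graph**, which joins two nodes when their covariance does not vanish. For normal variables a missing edge is a marginal independence. A process that produces the variables one at a time is described instead by a directed acyclic graph, or **dag**. Some patterns of independence are forced by such a process and others are not. The chain $a - b - c$ is explained by $a\to b\leftarrow c$, but no dag on four nodes explains the chain $a - b - c - d$.

The main result of Pearl and Wermuth on covariance graphs [6, Theorem 2] decides which patterns can be explained. It has three clauses: (i) a generating dag exists; (ii) a particular construction, the sink completion, accounts for all edges; (iii) the exterior cliques cover all edges. Proofs were deferred to a technical report, which we have not seen.

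The closest earlier work is that of Textor, Idelberger and Liśkiewicz [7]. They observed that, once dependence is translated into common ancestry, the equivalence of (i) and (iii) is a theorem of McMorris and Zaslavsky on partial orders [5]; we rely on their account of that paper. They also described the sink completions as the maximal generating partial orders. Wienöbst and Liśkiewicz [8] pointed out that proofs for the construction were still missing. They supplied them within a more general analysis of conditional independencies of bounded order, which uses equivalence classes of dags and Meek's orientation rules. Markham et al. [4] and Deligeorgaki et al. [1] studied the clique cover formed by the descendants of the sources. Drton and Richardson [2] used ancestral graphs to treat the case in which the dag must keep every edge.

The shortest complete proof that we can assemble from this literature runs as follows.

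1. Translate dependence into common ancestry by the d-separation theorem [3].
2. Obtain exterior cliques from the sources of a generating dag [5].
3. Conversely, build a special generating dag from chosen extremal nodes [5, 7].
4. Embed a generating dag in some sink completion [7, Lemma 4.5].
5. Check that a sink completion implies no unwanted dependence.
6. To cover every sink completion, use that they are all isomorphic [7, Section 4.1].

We keep steps 2 and 5 and claim no improvement on them. Steps 3, 4 and 6 are replaced by a single argument of a few lines, carried out inside an arbitrary sink completion. For step 1, a direct induction and one linear model suffice. The use of inclusions between neighborhoods comes from [2, 7], and the role of extremal nodes as sources from [5]. The theorem is not new; our contribution is the shorter route to it.

We take up three questions. Given a covariance graph, is it generated by a dag

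- (a) on the same nodes,
- (b) on the same nodes and with the same edges,
- (c) with additional, latent nodes?

Theorem 1 answers (a), and Corollaries 1 and 2 answer (b) and (c). No outside result is used beyond elementary probability. The results of [6] on concentration graphs are not discussed.

## 2 Main Results

All graphs are finite, and undirected graphs are simple. In a dag, $u$ is a *parent* of $v$ if $u\to v$. It is an *ancestor* of $v$, and $v$ is a *descendant* of $u$, if $u=v$ or a directed path leads from $u$ to $v$. A *source* is a node without parents. Following arrows backwards shows that every node has a source among its ancestors.

**Definition 1** (*imply and generate*) *A distribution fulfills a dag $D$ if, in an ordering of the nodes in which parents precede children, each variable is conditionally independent of its other predecessors given its parents. For distinct nodes $a,b$, we say that $D$ implies their independence if $Y_a$ and $Y_b$ are independent in every distribution fulfilling $D$. Otherwise $D$ implies the edge $ab$. The dag generates an undirected graph $G$ on the same nodes if the edges it implies are exactly those of $G$.*

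The first lemma is the familiar marginal case of d-separation [3], and the second half of its proof is an instance of Wright's path analysis [9].

**Lemma 1** *A dag implies the edge $ab$ if and only if $a$ and $b$ have a common ancestor.*

**Proof.** Suppose the ancestor sets $A$ of $a$ and $B$ of $b$ are disjoint, and take any distribution fulfilling the dag. Go through $A\cup B$ in the given ordering, and let $X$ and $Z$ collect the variables met so far in $A$ and in $B$. Both start empty, and we claim that they stay independent. If the next node $v$ is in $B$, its parents are already in $Z$, so the conditional law of $Y_v$ given $(X,Z)$ depends on $Z$ alone. Hence $(Z,Y_v)$ is still independent of $X$. The case $v\in A$ is symmetric. At the end $X$ contains $Y_a$ and $Z$ contains $Y_b$.

Conversely, take independent standard normal variables $\varepsilon_v$ and put
$$Y_v=\varepsilon_v+\sum_{u\to v}Y_u .$$
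This fulfills the dag, because $\varepsilon_v$ is independent of all variables preceding $Y_v$. Each $Y_v$ is a nonnegative combination of the $\varepsilon_w$, with a positive coefficient whenever $w$ is an ancestor of $v$. A common ancestor therefore gives $\operatorname{cov}(Y_a,Y_b)>0$. ∎

**Remark:** The model just used is normal and nonsingular, so nothing changes if Definition 1 admits only such distributions. Nor does anything change if independence is read as linear independence. In that reading $Y_v$ is a linear function of its parents plus a residual uncorrelated with its predecessors, and the same induction keeps $X$ and $Z$ uncorrelated.

For a node $v$ of an undirected graph $G$, let $N[v]$ consist of $v$ and its neighbors.

**Definition 2** (*sink orientation and sink completion*) *A $\vee$-configuration $(x,u,v)$ consists of a node $u$ and two distinct, nonadjacent neighbors $x,v$ of $u$. The sink orientation of $G$ places, for each such configuration, arrowheads at $u$ on the edges $xu$ and $vu$. A sink completion is a dag obtained from it by deleting the edges with two arrowheads, called bi-directed, and directing the edges with none.*

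An edge $uv$ receives an arrowhead at $u$ exactly when some node $x$ lies in $N[u]$ but not in $N[v]$. Thus, in the sink orientation,
$$\text{the edge } uv \text{ has no arrowhead at } u \iff N[u]\subseteq N[v]. \tag{1}$$
Applying (1) to each arrow of a directed path shows that, in any sink completion,
$$u \text{ is an ancestor of } v \implies N[u]\subseteq N[v]. \tag{2}$$

**Lemma 2** *A sink completion of $G$ always exists.*

**Proof.** List the nodes by nondecreasing degree. By (1), an edge $uv$ with an arrowhead at $v$ only has $N[u]\subsetneq N[v]$, so it points forward in the list. Direct the edges without arrowheads forward as well. ∎

**Definition 3** (*exterior clique*) *A clique $C$ of $G$ is exterior if $C=N[x]$ for some node $x$, which is then called extremal.*

**Theorem 1** (Pearl and Wermuth [6, Theorem 2]) *For a finite undirected graph $G$ the following are equivalent:*

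*(i) some dag on the nodes of $G$ generates $G$;*

*(ii) some sink completion of $G$ implies all edges of $G$;*

*(iii) every edge of $G$ lies in an exterior clique.*

*When they hold, every sink completion generates $G$.*

**Proof.** (i) ⇒ (iii). Let $D$ generate $G$, and let $ab$ be an edge. By Lemma 1, $a$ and $b$ have a common ancestor $s$ in $D$, which we may take to be a source. The descendants of $s$ form a clique, again by Lemma 1. Each neighbor of $s$ shares an ancestor with $s$, and that ancestor can only be $s$. So this clique, which contains $a$ and $b$, is $N[s]$.

(iii) ⇒ (ii). Let $S$ be any sink completion; one exists by Lemma 2. Let the edge $ab$ lie in the clique $C=N[x]$, and let $s$ be a source of $S$ that is an ancestor of $x$. By (2), $N[s]\subseteq C$. In particular $s\in C$, so every other node $v$ of $C$ is adjacent to $s$ and satisfies
$$N[s]\subseteq C\subseteq N[v].$$
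By (1), the edge $sv$ is not bi-directed and so survives in $S$. As $s$ is a source, it appears as $s\to v$. Hence $s$ is a common ancestor of $a$ and $b$, and $S$ implies $ab$.

(ii) ⇒ (i). Suppose a sink completion implies $ab$, and let $s$ be a common ancestor of $a$ and $b$ in it. By (2), $s\in N[a]$, and therefore $a\in N[s]\subseteq N[b]$. So a sink completion implies only edges of $G$. If it implies all of them, it generates $G$.

The last two steps apply to every sink completion, which gives the final assertion. ∎

**Example 1** Let $G$ consist of a clique $C=\{b,c,e,f\}$ and the two further edges $ab$ and $cd$. The exterior cliques are $\{a,b\}$, $\{c,d\}$ and $C$, and they cover all edges. A sink completion deletes $bc$, contains $a\to b$ and $d\to c$, and has arrows from both $e$ and $f$ to both $b$ and $c$. Only the direction of $ef$ is free. Start the second step of the proof at $x=e$. If the choice was $e\to f$, the source is $e$ itself; otherwise it is $f$. In either case the source is a parent of the other three nodes of $C$, and the deleted edge $bc$ is implied.

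Removing $e$ and $f$ leaves the chain $a - b - c - d$. Now $bc$ lies in no exterior clique, and no dag on these nodes generates the graph.

For question (b), say that a dag *coincides* with $G$ if it generates $G$ and has the same adjacencies. A *chordless 4-chain* is a path $a - b - c - d$ on four distinct nodes with $ac$ and $bd$ missing. The edge $ad$ may be present; as noted in [2], the statement in [6] has to be read in this way.

**Corollary 1** ([6, Theorem 1]) *The following are equivalent: some dag coincides with $G$; the sink orientation of $G$ has no bi-directed edge; $G$ has no chordless 4-chain. When they hold, every sink completion coincides with $G$.*

**Proof.** The edge $bc$ is bi-directed exactly when there are $\vee$-configurations $(a,b,c)$ and $(b,c,d)$. These form a chordless 4-chain, where $a\ne d$ because only $a$ is adjacent to $b$. So the last two conditions agree.

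If $D$ coincides with $G$, both arrows of $D$ on a $\vee$-configuration point to its middle node, since otherwise its two ends would have a common ancestor. A bi-directed edge would thus have to point both ways in $D$, which is impossible. Conversely, if no edge is bi-directed, a sink completion keeps every edge of $G$. It then implies them all, and generates $G$ by Theorem 1. ∎

For question (c), a dag with latent nodes *generates* $G$ if the edges it implies between the original nodes are exactly those of $G$.

**Corollary 2** ([6, Theorem 3 and the remark following it]) *Let $G$ be any finite undirected graph, and let $S$ be either a sink completion of $G$ or the dag without arrows on its nodes. For each edge $ab$ of $G$ not implied by $S$, add a latent node with arrows to $a$ and $b$. The resulting dag generates $G$.*

**Proof.** The new nodes are sources, so the result is acyclic, and by Lemma 1 it implies every edge of $G$. Conversely, let distinct original nodes $u,v$ have a common ancestor, original or latent. Then there are nodes $a,b$, equal or adjacent in $G$, that are ancestors in $S$ of $u$ and $v$ respectively. Property (2) holds for either choice of $S$. Hence $b\in N[a]\subseteq N[u]$, and so $u\in N[b]\subseteq N[v]$. ∎

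## 3 Conclusions

The characterization of the covariance graphs generated by dags comes from moving back to a source twice. In a generating dag, the descendants of a source form an exterior clique. In a sink completion, a source above an extremal node is a parent of the rest of its clique. Since the second argument applies to whichever completion is at hand, no auxiliary dag has to be built, and different completions never have to be compared.

To test a given covariance graph, one may therefore form any single sink completion and see whether it implies all edges. If it does, it is a generating dag, to be weighed against what is known about the variables. If it does not, no dag on the observed variables alone implies exactly this pattern of independencies, and the edges left unexplained show where latent common causes would suffice.

## References

[1] Deligeorgaki, D., Markham, A., Misra, P., and Solus, L., "Combinatorial and Algebraic Perspectives on the Marginal Independence Structure of Bayesian Networks," arXiv:2210.00822, 2022.

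[2] Drton, M. and Richardson, T.S., "Graphical Methods for Efficient Likelihood Inference in Gaussian Covariance Models," *Journal of Machine Learning Research*, 9, 893-914, 2008.

[3] Geiger, D., Verma, T.S., and Pearl, J., "Identifying Independence in Bayesian Networks," *Networks*, 20, 507-534, 1990.

[4] Markham, A., Deligeorgaki, D., Misra, P., and Solus, L., "A Transformational Characterization of Unconditionally Equivalent Bayesian Networks," arXiv:2203.00521, 2022.

[5] McMorris, F.R. and Zaslavsky, T., "Bound Graphs of a Partially Ordered Set," *J. Combin. Inform. System Sci.*, 7, 134-138, 1982.

[6] Pearl, J. and Wermuth, N., "When Can Association Graphs Admit a Causal Interpretation?," First Report, January 1993. A later version appears in P. Cheeseman and W. Oldford (Eds.), *Selecting Models from Data: Artificial Intelligence and Statistics IV*, Springer, New York, 205-214, 1994.

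[7] Textor, J., Idelberger, A., and Liśkiewicz, M., "Learning from Pairwise Marginal Independencies," in *Proceedings, 31st Conference on Uncertainty in Artificial Intelligence*, 2015. arXiv:1508.00280.

[8] Wienöbst, M. and Liśkiewicz, M., "Recovering Causal Structures from Low-Order Conditional Independencies," in *Proceedings, 34th AAAI Conference on Artificial Intelligence*, 2020. Extended version, arXiv:2010.02675.

[9] Wright, S., "The Method of Path Coefficients," *Ann. Math. Statist.*, 5, 161-215, 1934.
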